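\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand{\tO}[1]{\tilde{O}\left(#1\right)}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\Prune}{\textnormal{\textsc{Prune}}}
\newcommand{\Summarize}{\textnormal{\textsc{Summarize}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Decision Tree Splits from Data Streams\\ by Merging and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pham, Ta and Vu gave three streaming algorithms for the optimal split of a regression tree: an exact one, a two-pass additive approximation based on sampling, and a multi-pass multiplicative approximation based on guessing and binary search. We give a short proof of their theorem in which a single deterministic algorithm replaces both approximations. It is merge sort with a pruning step after each merge, and its analysis rests on one elementary inequality. The proof also gives more: a $(1+\epsilon)$-approximate split can be found in one pass and $\tO{1/\epsilon}$ space, for the mean squared error, the misclassification rate and the Gini impurity.
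\end{abstract}

\section{Introduction}

A decision tree is usually grown by cutting the data in two at the best threshold and recursing on both sides \cite{BFOS84}. When the data fits in memory, sorting and scanning finds this threshold. Pham, Ta and Vu \cite{PTV} studied how to find it in small space when the data is a stream in arbitrary order. We give a simpler proof of their main theorem, which concerns regression.

\paragraph{The optimal split for regression.} The stream consists of $m \geq 2$ points $(x_i,y_i)$, with observations $x_i \in [N] = \{1,\ldots,N\}$ and labels $y_i \in [0,M]$ of $O(\log N)$ bits. A split $j \in [N]$ predicts one constant on each side, and its loss is
\[
  L(j) = \frac{1}{m}\Big( \min_{c \in \mathbb{R}} \sum_{i:\, x_i \leq j} (y_i-c)^2 + \min_{c \in \mathbb{R}} \sum_{i:\, x_i > j} (y_i-c)^2 \Big).
\]
The best constants are the mean labels, so this is the mean squared error of \cite{PTV}. Let $\opt = \min_j L(j)$, let $D$ be the number of distinct observations, and let $\epsilon \in (0,1)$. The notation $\tilde{O}$ hides factors polylogarithmic in $m$ and $N$.

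\begin{theorem}[Main Result 1 of \cite{PTV}]\label{thm:main}
Each of the following can be computed from the stream.
\begin{enumerate}
  \item An optimal split, with one pass, space $\tO{D}$, update time $O(1)$ and post-processing time $O(D)$.\footnote{We count costs as the proof in \cite{PTV} does: a hash table operation takes $O(1)$ time, and $O(D)$ is the time once the $D$ values are in order. If the sort is charged, both proofs give $O(D \log D)$, in line with the bound $\tO{D}$ quoted at the start of \cite[Section~2]{PTV}.}
  \item For $M = O(1)$, a split $j$ that satisfies $L(j) \leq \opt + \epsilon$ with high probability, with two passes, update time $\tO{1}$, and space and post-processing time $\tO{1/\epsilon}$.\footnote{In \cite{PTV}, the hypothesis $M = O(1)$ appears in Section~2 and in the table of results.}
  \item For every $\beta \in (0,1)$, a split $j$ with $L(j) \leq (1+\epsilon)\opt$, with $O(1/\beta)$ passes, space $\tO{N^\beta/\epsilon^2}$, and update and post-processing time $\tO{1/\epsilon^2}$. In particular, $O(\log N)$ passes and space $\tO{1/\epsilon^2}$ suffice.
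\end{enumerate}
\end{theorem}

Part (1) is a prefix-sum computation, and the work lies in parts (2) and (3). Both follow at once from the next statement, which is stronger and has a shorter proof.

\begin{theorem}\label{thm:one-pass}
Given $m$, a deterministic one-pass algorithm finds a split $j$ with $L(j) \leq (1+\epsilon)\opt$. Its worst-case update time is $O(\log m)$. Its space, in words, and its post-processing time are $O(\epsilon^{-1} \log^2 m \, \log (mN)) = \tO{1/\epsilon}$.
\end{theorem}

\paragraph{The optimal split for classification.} Suppose now that the labels are binary. A side with $a$ labels of one kind and $b$ of the other contributes $\min\{a,b\}/m$ to the misclassification rate and $2ab/((a+b)m)$ to the Gini loss. An empty side contributes $0$. The same argument covers these losses.

\begin{theorem}\label{thm:classification}
Theorem \ref{thm:one-pass} also holds when $L$ is the misclassification rate or the Gini loss.
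\end{theorem}

Figure \ref{fig:summary} compares the approximation algorithms for regression.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
  \hline
  Reference & Space & Passes & Bound on $L(j)$ & Deterministic \\ \hline
  \cite{PTV}, $M=O(1)$ & $\tO{1/\epsilon}$ & 2 & $\opt+\epsilon$ & no \\ \hline
  \cite{TV} & $\tO{M^2/\epsilon}$ & 1 & $\opt+\epsilon$ & no \\ \hline
  \cite{PTV} & $\tO{N^\beta/\epsilon^2}$ & $O(1/\beta)$ & $(1+\epsilon)\opt$ & yes \\ \hline
  Theorem \ref{thm:one-pass} & $\tO{1/\epsilon}$ & 1 & $(1+\epsilon)\opt$ & yes \\ \hline
\end{tabular}
\caption{Approximate regression splits. The last row implies the other three.}
\label{fig:summary}
\end{figure}

\paragraph{Related work and comparison of the proofs.} Streaming decision trees were popularized by Domingos and Hulten \cite{DH00}, who assumed i.i.d.\ data. For arbitrary streams, \cite{PTV} proves parts (2) and (3) by separate arguments. Part (2) uses a Lipschitz estimate for $L$ and a random sample of candidate splits, analyzed with Chernoff and union bounds. Part (3) uses a two-dimensional grid of guesses, a four-case binary search for each guess, and a simulation of many search steps in few passes. Ta and Vu \cite{TV} later shortened the Lipschitz estimate and saved a pass in part (2). Their proof keeps the sampling and adds Count-Min sketches with an analysis of their error, and its guarantee is additive only. We know of no other proofs. Ours uses none of these steps and relies on no outside result.

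The techniques we use instead are not new. Merging and pruning along a binary tree goes back to Munro and Paterson \cite{MP80} and to Bentley and Saxe \cite{BS80}, and Zhang and Wang \cite{ZW07} used it to approximate ranks with relative error. Guha, Koudas and Shim \cite{GKS01} keep only the positions where a squared error grows by a factor $1+\delta$, in streams sorted by $x$. Closest to our argument is the work of Braverman et al.\ \cite{BDM20} on sliding windows. They approximate a whole quadratic form on every suffix of the stream and merge such approximations. Our pruning step is a two-dimensional variant of the histogram in their Appendix~A.3, with the observation in the role of time. Lemma \ref{lem:key} is essentially the $2 \times 2$ case of the standard fact that $0 \prec P \preceq Q$ implies $Q \preceq (\det Q/\det P)\,P$. Our contribution is to see that these ideas solve the split problem, and to reduce them to a direct argument about two scalars.

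Our algorithm has two drawbacks. Its space bound has more logarithmic factors than the additive algorithm of \cite{PTV}, and it does not support deletions, an extension that \cite{PTV} mentions apart from the theorem.

\paragraph{Preliminaries and notation.} Arithmetic on words of $O(\log(mN))$ bits takes constant time. Labels are fixed-point numbers, so in a suitable unit they are integers between $0$ and some $W = N^{O(1)}$. For a multiset $S$ of labels, put
\[
  q(S,c) = \sum_{y \in S} (y-c)^2, \qquad g(S) = \min_{c \in \mathbb{R}} q(S,c).
\]
Both can only increase when labels are added to $S$. Completing the square shows that for nonempty $S$ and every $c$,
\begin{equation}\label{eq:variance}
  g(S) = q(S,c) - \frac{1}{|S|}\Big(\sum_{y \in S} (y-c)\Big)^2.
\end{equation}
A \emph{data set} $X$ is a multiset of points, and its \emph{keys} are its distinct observations. We write $X_{\leq j}$ and $X_{>j}$ for the multisets of labels of the points with $x \leq j$ and with $x > j$. If $X$ is the whole stream, then $mL(j) = g(X_{\leq j}) + g(X_{>j})$.

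\paragraph{Paper organization.} Section \ref{sec:regression} proves Theorems \ref{thm:main} and \ref{thm:one-pass}. Section \ref{sec:classification} proves Theorem \ref{thm:classification}.

\section{Regression Splits in Data Streams}\label{sec:regression}

\paragraph{Exact algorithm.} As in \cite{PTV}, we store a data set as a \emph{table} with one row per key, in increasing order. A row holds the number $A$, the sum $B$ and the sum of squares $C$ of the labels at its key. These triples add under unions, and $g = C - B^2/A$ by \eqref{eq:variance} with $c=0$. Hence, in time linear in the number of rows, we can merge two tables, and we can use prefix sums to obtain $|X_{\leq j}|$, $g(X_{\leq j})$ and $g(X_{>j})$ at all keys $j$.

\begin{proof}[Proof of Theorem \ref{thm:main} (1)]
Collect the $D$ rows in a hash table, adding $(1,y_i,y_i^2)$ to row $x_i$ on each arrival. Then scan the rows in order and return the key of least loss. This is optimal, because every split divides the points into the same two groups as some key does.
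\end{proof}

\paragraph{Multiplicative approximation.} To save space, we build the table by merge sort and shrink it after each merge. Since $g$ is not additive under unions, we track the error in $q$, which is. Call a data set $Y$ a \emph{$\lambda$-summary} of $X$ if
\begin{equation}\label{eq:summary}
  q(Y_{\leq j},c) \;\leq\; q(X_{\leq j},c) \;\leq\; \lambda\, q(Y_{\leq j},c) \qquad \text{for all } j \in [N] \text{ and } c \in \mathbb{R}.
\end{equation}
Adding these inequalities shows that a union of $\lambda$-summaries is a $\lambda$-summary of the union. Chaining them shows that a $\lambda'$-summary of a $\lambda$-summary is a $\lambda\lambda'$-summary. The next lemma says that two numbers control all values of $c$ at once.

\begin{lemma}\label{lem:key}
Let $S \subseteq T$ be multisets of labels and let $\lambda \geq 1$. If $|T| \leq \lambda |S|$ and $g(T) \leq \lambda g(S)$, then $q(S,c) \leq q(T,c) \leq \lambda^2 q(S,c)$ for every $c$.
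\end{lemma}

\begin{proof}
Only the second inequality needs proof. If $g(S) = 0$, then $g(T) = 0$, so all labels in $T$ are equal and the claim follows from $|T| \leq \lambda|S|$. Otherwise $q(U,c) > 0$ for $U \in \{S,T\}$. Minimizing a quadratic in $u$ and applying \eqref{eq:variance} gives
\[
  \min_{u \in \mathbb{R}} \sum_{y \in U} \big(1 - u(y-c)\big)^2
  = |U| - \frac{\big(\sum_{y \in U}(y-c)\big)^2}{q(U,c)}
  = \frac{|U|\, g(U)}{q(U,c)}.
\]
The left side can only increase from $U=S$ to $U=T$. Therefore
\[
  \frac{q(T,c)}{q(S,c)} \leq \frac{|T|\,g(T)}{|S|\,g(S)} \leq \lambda^2. \qedhere
\]
\end{proof}

Thus a key needs to be kept only if the size or the squared error of the prefix has grown noticeably. Algorithm \ref{alg:main} applies this rule with $h = \lceil \log_2 m \rceil$ and $\delta = \epsilon/(4h)$. All its data sets are stored as tables. Moving points to a common key amounts to adding up their rows, so $\Prune$ takes linear time.

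\medskip
\begin{algorithm}[H]
\caption{Merge sort with pruning. The call $\Summarize(h)$ reads the whole stream once.}
\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\Fn{$\Prune(X)$}{
  $k \leftarrow 0$.\;
  \ForEach{key $j$ of $X$, in increasing order}{
    \If{$|X_{\leq j}| > (1+\delta)\,|X_{\leq k}|$ or $g(X_{\leq j}) > (1+\delta)\, g(X_{\leq k})$}{
      Keep $j$: move every point with observation in $(k,j]$ to $j$, and set $k \leftarrow j$.\;
    }
  }
  \Return the points with observation at most $k$.\;
}
\Fn{$\Summarize(t)$}{
  \lIf{the stream is exhausted}{\Return $\emptyset$}
  \lIf{$t = 0$}{read the next point and \Return it}
  $Y_1 \leftarrow \Summarize(t-1)$, and then $Y_2 \leftarrow \Summarize(t-1)$.\;
  \Return $\Prune(Y_1 \uplus Y_2)$.\;
}
\end{algorithm}

\begin{lemma}\label{lem:prune}
Let $X$ have at most $m$ points, with labels taken from the stream. Then $Y = \Prune(X)$ is a $(1+\delta)^2$-summary of $X$ and has at most $s$ keys, where $s = O(\delta^{-1}\log(mN))$.
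\end{lemma}

\begin{proof}
Fix $j \in [N]$. Let $k$ be the last kept key that is at most $j$, or $0$ if there is none. Then $Y_{\leq j} = X_{\leq k}$. Either $(k,j]$ contains no key of $X$, or its largest key failed the test against $k$. In both cases Lemma \ref{lem:key} applies to $X_{\leq k} \subseteq X_{\leq j}$ with $\lambda = 1+\delta$, which proves the first claim.

The test does not depend on the unit, so take the labels to be integers in $[0,W]$. The quantities $|X_{\leq j}|$ and $g(X_{\leq j})$ are nondecreasing in $j$. Their nonzero values lie in $[1/2,\, mW^2]$, because distinct integers $y,y'$ satisfy $(y-c)^2 + (y'-c)^2 \geq 1/2$. Each time $k$ advances, one of the two becomes positive or grows by a factor of more than $1+\delta$. So at most $2 + 2\log_{1+\delta}(2mW^2)$ keys are kept.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one-pass}]
Let $X$ be the whole stream. By Lemma \ref{lem:prune} and induction on $t$, the call $\Summarize(t)$ returns a $(1+\delta)^{2t}$-summary of the points it reads. Since $(1+\delta)^{2h} \leq e^{\epsilon/2} \leq 1+\epsilon$, the output $Y$ of $\Summarize(h)$ is a $(1+\epsilon)$-summary of $X$. In the same pass, run a second copy with the order of $[N]$ reversed. Its output $Z$ satisfies the same inequalities for $Z_{>j}$ and $X_{>j}$. Minimizing over $c$ in \eqref{eq:summary}, we find that
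\[
  \tilde{L}(j) := \frac{g(Y_{\leq j}) + g(Z_{>j})}{m}
  \qquad \text{satisfies} \qquad
  \tilde{L}(j) \leq L(j) \leq (1+\epsilon)\tilde{L}(j) \quad \text{for all } j.
\]
Hence a minimizer $j$ of $\tilde{L}$ has $L(j) \leq (1+\epsilon)\min \tilde{L} \leq (1+\epsilon)\opt$. We have $\tilde{L}(j) = \tilde{L}(j-1)$ unless $j$ is a key of $Y$ or $Z$. A scan over $j=1$ and these keys therefore finds a minimizer in $O(s)$ time.

The recursion holds $O(s)$ rows per level, so the space is $O(sh) = O(\epsilon^{-1}\log^2 m \,\log(mN))$. A call at level $t$ does $O(\min\{2^t,s\})$ work outside its subcalls. A batch of $s$ consecutive points meets at most $s/2^t + 2$ calls at level $t$, so it costs $O(s)$ per level and $O(sh)$ in all. Buffer each batch and spread its work evenly over the next $s$ arrivals. The update time is then $O(h)$. At most two batches remain when the stream ends, so post-processing takes $O(sh)$ time.
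\end{proof}

\paragraph{The two approximation guarantees.} Parts (2) and (3) are now special cases.

\begin{proof}[Proof of Theorem \ref{thm:main} (2) and (3)]
If $m$ is not given, count the points in a first pass. Part (3) is then contained in Theorem \ref{thm:one-pass}, for every $\beta$. For part (2), apply Theorem \ref{thm:one-pass} with $\epsilon' = \epsilon/\max\{1,M^2\}$. Since $\opt \leq M^2$, the output satisfies $L(j) \leq \opt + \epsilon' M^2 \leq \opt + \epsilon$.
\end{proof}

\paragraph{Streams of unknown length.} Although Theorem \ref{thm:main} does not need it, the counting pass can be avoided. Prune at level $t$ with $\delta_t = \epsilon/(4t(t+1))$. The error bound is unchanged, since $\sum_t 2\delta_t \leq \epsilon/2$. Now $\Summarize(t)$ does not depend on $m$, so if it returns before the stream ends, we use its output as $Y_1$ in $\Summarize(t+1)$ and continue. The space grows by a factor $O(\log m)$, and the amortized update time is $O(\log m)$. For $M \geq 1$, additive error $\epsilon$ is thus achieved deterministically in one pass and $\tO{M^2/\epsilon}$ space. Up to logarithmic factors this matches the one-pass lower bound $\Omega(M^2/\epsilon)$ of Ta and Vu \cite{TV}, who left the deterministic complexity open.

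\section{Classification Splits in Data Streams}\label{sec:classification}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
Encode the labels as $0$ and $1$, and let $S$ have $a$ zeros and $b$ ones. Then $g(S) = ab/(a+b)$. So the Gini loss is twice the mean squared error, as noted in \cite{TV}, and Theorem \ref{thm:one-pass} applies directly. For the misclassification rate, we have $\min\{a,b\} = \min_{c \in \{0,1\}} q(S,c) = \min\{A-B,\,B\}$, where $(A,B,C)$ is the triple of $S$. Compute $Y$ and $Z$ as before, and use this minimum in place of $g$ in the definition of $\tilde{L}$. Since \eqref{eq:summary} holds for each $c$ separately, the rest of the proof is the same.
\end{proof}

Theorem \ref{thm:classification} contains the multiplicative part of Main Result 2 of \cite{PTV}. Because $\opt \leq 1$, it also gives the two additive parts in $\tO{1/\epsilon}$ space, although with update time $O(\log m)$ where \cite{PTV} states $O(1)$. We do not revisit the results of \cite{PTV} on categorical observations or on parallel computation.

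\end{document}
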